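\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage{fullpage}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}

\title{A second-moment proof of the kernel risk bound for hitting-time densities of homogeneous Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Escobar-Bach, Popier and Sahin have bounded the integrated quadratic risk of a kernel estimator of the first hitting-time density of a censored Markov chain with covariates. We give a short and self-contained proof of their theorem. Its only stochastic estimate is the variance of a sample mean. The resulting bound is also stronger: it holds for every sample size, requires two moments of the censoring step instead of an exponential moment, is linear in the number of estimated coefficients, and carries no penalty for the terminal set being unknown.
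\end{abstract}

\textit{Some key words:} Multi-state model, first hitting time, kernel estimation, ratio estimator, Erlang mixture.

\section{Introduction}

In a multi-state survival model, an individual moves through intermediate states before the event of interest occurs, so that the survival time is a first hitting time. For a finite homogeneous Markov chain its law is of phase type. The law is defective when some individuals never reach a terminal state, which connects these models with cure models \cite{BY26}. The effect of a covariate can be estimated without parametric assumptions by kernel smoothing, as in the conditional Aalen--Johansen estimator \cite{BF23}.

Building on the temporal consistency principle of Maystre and Russo \cite{MR22}, Escobar-Bach, Popier and Sahin \cite{EPS} estimate the hitting-time density by a mixture of $k$ Erlang densities whose weights are computed recursively. Their main result, \cite[Theorem 3.1]{EPS}, bounds the risk when the jump rate and the transition matrix are estimated by kernel methods. Theirs is the only earlier proof that we know of, and it has three parts. Products of Erlang densities are integrated and the resulting binomial sums are estimated. The two kernel estimators are expanded separately, on events where their denominators are large, and the complementary events are controlled by moments of all orders and Bernstein's inequality, in the manner of \cite{CR14}. Finally, the probability of missing a terminal state is bounded.\\

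\noindent
In this article, each part is replaced by a shorter argument.
\begin{enumerate}
\item The Erlang densities of rate $\lambda$ add up to the constant $\lambda$, and the geometric mean of two Erlang densities of equal shape is a multiple of a third. These two identities replace the binomial sums.
\item Both kernel estimators are bounded ratios of sample means. One inequality, valid for every sample, covers them both. No exceptional event, concentration inequality or expansion of a kernel integral is needed.
\item The density estimator is \emph{equal} to the one that would be computed if the terminal set were known, so the third part disappears.
\end{enumerate}
We keep from \cite{EPS} the splitting of the error into a rate, a coefficient and a truncation term, and the telescoping of the coefficients. The other tools are classical. The ratio inequality adapts the device used for self-normalised importance sampling and particle filters; see \cite[Theorem 2.1]{APSS17} and \cite{CD02}. Our use of the first Erlang identity is the usual proof that the Sz\'asz--Mirakjan--Kantorovich operator is a contraction (see \cite[Section 6.1]{Ng26}), and our use of the second is Le Cam's comparison with the Hellinger distance \cite[Section 2.4]{Tsy09}. No result of these works is assumed.\\

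\noindent
Section \ref{sec:model} recalls the model and states a deterministic stability bound. Section \ref{sec:kernel} states the risk bound and recovers the theorem of \cite{EPS}. Section \ref{sec:examples} contains two examples on the hypotheses and the constants, which the proofs do not use. The proofs are gathered in Section \ref{sec:proof}.

\section{Model description and inference}\label{sec:model}

\subsection{Model}

We use the setting and notation of \cite{EPS}. The state space $\X$ is finite, $A\subset\X$ is the terminal set, and the covariate $Z$ has density $f_Z$ on $\Z\subset\mathbb{R}^p$. We write $\P_z$ and $\E_z$ for conditioning on $Z=z$. Under $\P_z$ the following objects are independent:
\begin{itemize}
\item[-] a Markov chain $(Y_i)_{i\geq0}$ on $\X$ with transition matrix $p_z$;
\item[-] jump times $0=E_0<E_1<\cdots$ with i.i.d.\ exponential increments of rate $\lambda_z>0$;
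\item[-] an integer-valued censoring step $L$.
\end{itemize}
Let $S=\inf\{i\geq0:Y_i\in A\}$. The hitting time is $T=E_S$, with $T=+\infty$ if $S=+\infty$. Put $M=L\wedge S$ and $\delta=\ind_{\{S\leq L\}}$. The data are $n$ independent copies of $(E_M,\delta,(Y_i)_{0\leq i\leq M},Z)$. The rate estimator of \cite{EPS} divides by $M$, so it is understood that $M\geq1$ almost surely.

\begin{rem}\label{rem:indep}
The model description in \cite{EPS} mentions only the conditional independence of $L$ and $S$, but the proof there uses the independence of $L$ from the holding times and the transitions. We need it only for the identities (\ref{eq:momV}) and (\ref{eq:momN}), on which that proof also relies. Without it the estimator can be inconsistent; see Example a in Section \ref{sec:examples}.
\end{rem}

Let $Q_z(x,x')=\ind_{\{x\notin A\}}\,p_z(x,x')$. By the Markov property,
\[
c_j(x,z):=\P_z(S=j\mid Y_0=x)=(Q_z^j\ind_A)(x),\qquad j\geq0.
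\]
The next statement is \cite[Lemma 2.1]{EPS}, which we prove again.

\begin{lem}\label{lem:decay}
For each $z\in\Z$ there are $m_z>0$ and $r_z\in(0,1)$ such that, for all $j\geq1$,
\begin{equation}\label{eq:decay}
\sup_{x\in\X}c_j(x,z)\leq m_zr_z^j.
\end{equation}
\end{lem}

\noindent
In all that follows, $k\geq1$ is the number of estimated coefficients and $(m_z,r_z)\in(0,\infty)\times(0,1)$ is \emph{any} pair for which (\ref{eq:decay}) holds when $j>k$.

\subsection{Temporal consistency}

Write $g_j^\lambda(t)=\lambda^jt^{j-1}e^{-\lambda t}/(j-1)!$ for the Erlang density. Given $Y_0=x$ and $Z=z$, the density of $T$ on $(0,+\infty)$ is
\[
f_T(t,x,z)=\sum_{j\geq1}c_j(x,z)\,g_j^{\lambda_z}(t).
\]
Let $A_n\subset A$ be the set of final states of the uncensored trajectories. From estimators $\lambda_{n,z}$ and $p_{n,z}$, the procedure of \cite{EPS} computes
\begin{equation}\label{eq:rec}
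c_{n,0}(x,z)=\ind_{\{x\in A_n\}},\qquad
c_{n,j}(x,z)=\ind_{\{x\notin A_n\}}\sum_{x'\in\X}p_{n,z}(x,x')\,c_{n,j-1}(x',z),
\end{equation}
and returns
\[
f_{T,n}^{(k)}(t,x,z)=\sum_{j=1}^kc_{n,j}(x,z)\,g_j^{\lambda_{n,z}}(t).
\]
Its risk is
\[
\mathcal{R}_n^{(k)}(z)=\E\left[\int_0^{+\infty}\sup_{x\in\X}\left(f_{T,n}^{(k)}(t,x,z)-f_T(t,x,z)\right)^2dt\right].
\]
The following deterministic inequality measures the effect of changing the rate and the matrix.

\begin{prop}\label{prop:stab}
Let $\mu>0$, and let $\widehat Q$ be a substochastic matrix on $\X$ whose rows indexed by $A$ vanish. Put $\varepsilon=\max_{x,x'}|\widehat Q(x,x')-Q_z(x,x')|$. Then
\[
\int_0^{+\infty}\sup_{x\in\X}\Big(\sum_{j=1}^k(\widehat Q^j\ind_A)(x)\,g_j^\mu(t)-f_T(t,x,z)\Big)^2dt
\leq\frac{k|\X|^2}{\lambda_z}\Big[34(\mu-\lambda_z)^2+2\lambda_z^2\varepsilon^2\Big]+\frac{\lambda_zm_z^2r_z^{2k+1}}{2(1-r_z)}.
\]
\end{prop}

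\section{Kernel based approach}\label{sec:kernel}

Fix a norm $\|\cdot\|$ on $\mathbb{R}^p$, let $B(z,h)$ denote its closed balls, and let $v$ be the volume of $B(0,1)$. The standing assumptions of \cite{EPS} are that $0<\lambda_{\min}\leq\lambda_z\leq\lambda_{\max}$ on $\Z$, that the kernel $K$ is a density with support $B(0,1)$ on which $0<c_K\leq K\leq C_K$, and the following.

\paragraph{Assumption $(\mathcal H)$.} For some $\alpha\in(0,1]$ and $C>0$, each of the functions $z\mapsto f_Z(z)$, $z\mapsto\lambda_z$ and $z\mapsto p_z(x,x')$ is $\alpha$-H\"older on $\Z$ with constant $C$.\\

\noindent
The transition counts of one individual are
\[
N^{x,x'}=\sum_{i=1}^M\ind_{\{Y_{i-1}=x,\,Y_i=x'\}},\qquad N^x=\sum_{x'\in\X}N^{x,x'}.
\]
Take a bandwidth $h>0$ and a threshold $\tilde\lambda\geq\lambda_{\max}$, and give the $j$-th individual the weight $W_j=K((z-Z_j)/h)$. The estimators of \cite{EPS} are
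\begin{equation}\label{eq:est}
\lambda_{n,z}=\frac{\sum_{j=1}^nW_j}{\sum_{j=1}^nW_j\,E^{(j)}_{M_j}/M_j}\wedge\tilde\lambda,
\qquad
p_{n,z}(x,x')=\frac{\sum_{j=1}^nW_jN_j^{x,x'}}{\sum_{j=1}^nW_jN_j^x}.
\end{equation}
As in \cite{EPS}, $p_{n,z}(x,x')=0$ when its denominator vanishes. If all the weights vanish, $\lambda_{n,z}$ may be given any value in $(0,\tilde\lambda]$. Finally, let $\pi_h(z)=\P(\|Z-z\|\leq h)$.

\begin{theorem}\label{thm:main}
Suppose that $\E_u[N^x]\geq a>0$ for all $u\in\Z$ and $x\notin A$, and that $s:=\sup_{u\in\Z}\E_u[L^2]$ is finite. Then for all $n,k\geq1$, $h>0$ and $z\in\Z$ with $\pi_h(z)>0$,
\begin{equation}\label{eq:main}
\mathcal{R}_n^{(k)}(z)\leq C_0\,\frac{k|\X|^2}{\lambda_z}\left[h^{2\alpha}+\frac{s}{a^2\,n\,\pi_h(z)}\right]+\frac{\lambda_zm_z^2r_z^{2k+1}}{2(1-r_z)},
\end{equation}
where $C_0$ depends only on $C$, $C_K/c_K$, $\lambda_{\min}$ and $\tilde\lambda$.
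\end{theorem}

These hypotheses are weaker than those of \cite[Theorem 3.1]{EPS}, which include $\P(S\leq L)<1$ and factorial bounds on all moments of $L$. The lower bound on $\E_u[N^x]$ is written there for all $x\in\X$. It has to be read for $x\notin A$, since $N^x=0$ when $x\in A$.

To recover the inequality of \cite{EPS} in its printed form, let $\kappa_h(z)=\mathrm{vol}(B(z,h)\cap\Z)/(vh^p)$ be the fraction of the kernel window that lies in $\Z$.

\begin{cor}[{\cite[Theorem 3.1]{EPS}}]\label{cor:EPS}
Under the same hypotheses, there is a measurable function $z\mapsto\psi_n^z$, determined by $h$ and $f_Z$, with $\sup_{z\in\Z}|\psi_n^z|\leq vCh^\alpha$ and the following property. For all $n,k\geq1$ and all $z\in\mathrm{int}(\Z)$ with $f_Z(z)>0$,
\begin{align}
\mathcal{R}_n^{(k)}(z)\leq{}&(k+1)^{3/2}\frac{\widetilde C|\X|}{\lambda_z}\left[\frac{1+f_Z(z)}{f_Z(z)^2}h^{2\alpha}+\frac{|\X|\sup_{u\in\Z}\E_u[L^2]}{a^2(vf_Z(z)+\psi_n^z)}(nh^p)^{-1}+e^{-nh^p(vf_Z(z)+\psi_n^z)}\right]\nonumber\\
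&+(k+1)^3\left[\sum_{x\in A}\P(Y_S\neq x,S\leq L)^n+\P(L<S)^n\right]+\frac{\lambda_zm_z^2r_z^{2k+1}}{2(1-r_z)},\label{eq:EPS}
\end{align}
as soon as $\widetilde C\geq C_0\max\{|\X|f_Z(z),\,1/\kappa_h(z)\}$.
\end{cor}

\begin{rem}\label{rem:const}
In the proof in \cite{EPS}, $h=h_n\to0$ and ``$n$ large enough'' includes the requirement $B(z,h)\subset\Z$. Then $\kappa_h(z)=1$, and
\[
\widetilde C=C_0\max\{|\X|\sup f_Z,\,1\}
\]
is independent of $n$, $k$ and $z$. The constant of \cite{EPS} also depends on $|\X|$ and on $\sup f_Z$. The latter is tacitly taken finite there, when the bias of $p_{n,z}$ is absorbed into the first term of (\ref{eq:EPS}). Example b below shows that both dependences are necessary.

One can say more if $\kappa:=\inf\{\kappa_h(z):z\in\Z,\,h\leq1\}$ is positive, for instance if $\Z$ is $\mathbb{R}^p$ or a bounded convex set. Then $f_Z$ is automatically bounded, because $1\geq\pi_1(z)\geq\kappa v(f_Z(z)-C)$. A single constant therefore serves for all $h\leq1$ and all $z$ at once, however close to the boundary.
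\end{rem}

At an interior point with $f_Z(z)>0$, the choices $h=n^{-1/(2\alpha+p)}$ and $k=\lceil\log n/(2\log(1/r_z))\rceil$ in (\ref{eq:main}) give a risk $\mathcal O(n^{-2\alpha/(2\alpha+p)}\log n)$.

\section{Examples and verifications}\label{sec:examples}

\paragraph{a. Independence of $L$ and $S$ is not enough.} Let $\lambda_z=1$ and let the chain follow the path $0\to1\to2$ with $A=\{2\}$. Set $L=1$ if $E_1>1$ and $L=2$ otherwise. Then $L$ is independent of the constant $S=2$, but
\[
\E_z[E_M/M]=1+\tfrac12\E[(1-E_1)_+]=1+\tfrac1{2e}.
\]
Hence $\lambda_{n,z}$ converges to $(1+\frac1{2e})^{-1}\neq\lambda_z$, and the density estimator is inconsistent.

\paragraph{b. The bias term.} For each integer $i\geq1$, let $f_Z=i$ on the interval of length $2^{-i}/i$ centred at $i$, and let $\Z$ be the union of these intervals. Take $\X=\{0,\ldots,q\}$, $A=\{1,\ldots,q\}$, $Y_0=0$, $L=1$, $\lambda_u=1$, and
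\[
p_u(0,x')=\mathrm{dist}(u,\mathbb{N})\wedge q^{-1},\qquad x'\in A,
\]
the states of $A$ being absorbing. Then $(\mathcal H)$ holds with $\alpha=1$ and $C=2$. Use the uniform kernel and $h=1/\log n$, and fix $k$ and an integer $z\geq1$. At this point $f_T=0$, and $m_z$ may be arbitrarily small.

Here $c_{n,j}(0,z)=\beta(1-\beta)^{j-1}$, where for large $n$ the quantity $\beta$ is a ratio of binomial variables with means $nzqh^2$ and $2nzh$. By Chebyshev's inequality, $\beta/h\to q/2$ and $\lambda_{n,z}\to1$ in probability. Markov's inequality for a Poisson variable of mean $t$ gives $\sum_{j\leq k}g_j^1(t)\geq1-t/k$. By Fatou's lemma,
\[
\liminf_{n\to\infty}h^{-2}\,\mathcal{R}_n^{(k)}(z)\geq\frac{q^2}4\int_0^k(1-t/k)^2dt=\frac{kq^2}{12}.
\]
Apart from the bias and truncation terms, all terms in (\ref{eq:main}) and (\ref{eq:EPS}) are $o(h^2)$. So the factor $k|\X|^2$ in the bias term of (\ref{eq:main}) has the right order. Likewise, taking $k=1$, a constant $\widetilde C$ for which (\ref{eq:EPS}) holds with every admissible $m_z$ must be at least of order $|\X|f_Z(z)$.

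\section{Proof}\label{sec:proof}

We fix $z$ and write $\lambda,Q,c_j,m,r$ for $\lambda_z,Q_z,c_j(\cdot,z),m_z,r_z$, and $d=|\X|$. The norms $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are those of functions on $\mathbb{R}_+$.

\subsection{Proof of Lemma \ref{lem:decay}}

The vectors $c_j=Q^j\ind_A$ tend to $0$, since $\sum_jc_j(x)\leq1$. Their span is a finite-dimensional $Q$-invariant space on which $Q^j\to0$. The spectral radius of $Q$ on this space is therefore less than $1$. Any $r$ strictly between this radius and $1$ satisfies (\ref{eq:decay}) for some $m$.\qed

\subsection{Proof of Proposition \ref{prop:stab}}

\paragraph{Coefficients.} Let $\hat c_j=\widehat Q^j\ind_A$. Since $\ind_A+\widehat Q\ind_\X\leq\ind_\X$, induction on the partial sums gives $\sum_{j\geq0}\hat c_j(x)\leq1$ for every $x$. The same holds for $c_j$. Iterating the identity $\hat c_j-c_j=\widehat Q(\hat c_{j-1}-c_{j-1})+(\widehat Q-Q)c_{j-1}$ from $\hat c_0=c_0$, we get
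\begin{equation}\label{eq:coef}
\max_x|\hat c_j(x)-c_j(x)|\leq\varepsilon\sum_{i<j}\sum_{x'\in\X}c_i(x')\leq d\varepsilon.
\end{equation}
Consequently $\sup_x\big|\sum_{j=1}^k\hat c_j(x)g_j^\mu-\sum_{j\geq1}c_j(x)g_j^\lambda\big|\leq F+G$, where
\[
F=\sum_{x\in\X}\sum_{j=1}^k\hat c_j(x)\,|g_j^\mu-g_j^\lambda|,\qquad
G=\sum_{j\geq1}u_jg_j^\lambda,\qquad
u_j=\begin{cases}d\varepsilon,&j\leq k,\\ mr^j,&j>k.\end{cases}
\]
We bound $G$ and $F$ by means of two identities, both immediate from the definition of $g_j^\lambda$:
\begin{equation}\label{eq:erlang}
\sum_{j\geq1}g_j^\lambda=\lambda,\qquad
\sqrt{g_j^\lambda g_j^\mu}=\rho^j\,g_j^{(\lambda+\mu)/2}\quad\text{with }\rho=\frac{2\sqrt{\lambda\mu}}{\lambda+\mu}.
\end{equation}

\paragraph{The term $G$.} The first identity gives $G\leq\lambda\sup_ju_j$ and, by Cauchy--Schwarz, $G^2\leq\lambda\sum_ju_j^2g_j^\lambda$. With $\tau=mr^{k+1}$, it follows that
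\begin{equation}\label{eq:G}
\|G\|_\infty^2\leq\lambda^2(d^2\varepsilon^2+\tau^2),\qquad
\|G\|_2^2\leq\lambda\Big(kd^2\varepsilon^2+\frac{\tau^2}{1-r^2}\Big).
\end{equation}

\paragraph{The term $F$.} Put $\Delta=2k(\mu-\lambda)^2/\lambda$. For $j\leq k$, the second identity gives
\[
\Big\|\sqrt{g_j^\mu}-\sqrt{g_j^\lambda}\Big\|_2^2=2(1-\rho^j)\leq2k(1-\rho)=\frac{2k(\sqrt\mu-\sqrt\lambda)^2}{\lambda+\mu}\leq\frac{\Delta}{(\sqrt\mu+\sqrt\lambda)^2}.
\]
The function $\sqrt{g_j^\mu}+\sqrt{g_j^\lambda}$ is bounded by $\sqrt\mu+\sqrt\lambda$, by the first identity, and its $L^2$ norm is at most $2$. Multiplying by it, we obtain $\|g_j^\mu-g_j^\lambda\|_2^2\leq\Delta$ and $\|g_j^\mu-g_j^\lambda\|_1^2\leq4\Delta/\lambda$. The weights in $F$ add up to at most $d$, so
\begin{equation}\label{eq:F}
\|F\|_2^2\leq d^2\Delta,\qquad\|F\|_1^2\leq4d^2\Delta/\lambda.
\end{equation}

\paragraph{Conclusion.} We have $2\int FG\leq2\|F\|_1\|G\|_\infty\leq4\lambda\|F\|_1^2+\|G\|_\infty^2/(4\lambda)$. With (\ref{eq:G}) and (\ref{eq:F}), this yields
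\[
\|F+G\|_2^2\leq17d^2\Delta+\Big(k+\frac14\Big)\lambda d^2\varepsilon^2+\lambda\tau^2\Big(\frac14+\frac1{1-r^2}\Big).
\]
The proposition follows, because
\[
\frac14+\frac1{1-r^2}\leq\frac1{2r(1+r)}+\frac1{1-r^2}=\frac1{2r(1-r)}.\tag*{\qedsymbol}
\]

\subsection{Technical lemma}

Let $W=K((z-Z)/h)$. For a square-integrable variable $U$ attached to an individual, with copies $U_1,\ldots,U_n$ in the sample, put
\[
\overline U=\frac{1}{n\E[W]}\sum_{j=1}^nW_jU_j,\qquad D(U)=\overline U-\E[\overline U].
\]
By independence, $\E[D(U)^2]\leq\E[W^2U^2]/(n\E[W]^2)$. Also $W^2\leq C_KW$ and $\E[W]\geq c_K\pi_h(z)$. Hence, for any finite family $\mathcal U$ of such variables,
\begin{equation}\label{eq:var}
\E\Big[\sum_{U\in\mathcal U}D(U)^2\Big]\leq\sigma^2\sup_{u\in\Z}\E_u\Big[\sum_{U\in\mathcal U}U^2\Big],
\qquad\sigma^2:=\frac{C_K}{c_K\,n\,\pi_h(z)}.
\end{equation}

\begin{lem}\label{lem:ratio}
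Let $\theta:\Z\to[0,\Theta]$ be $\alpha$-H\"older with constant $C$. Let $U,V\geq0$ be square-integrable, with $\E_u[U]=\theta(u)\E_u[V]$ and $\E_u[V]\geq b>0$ for all $u\in\Z$. Let $\hat\theta=(\overline U/\overline V)\wedge\Theta$, with any value in $[0,\Theta]$ when $\overline V=0$. Then, for every sample,
\[
(\hat\theta-\theta(z))^2\leq3C^2h^{2\alpha}+\frac3{b^2}\Big(D(U)^2+4\Theta^2D(V)^2\Big).
\]
\end{lem}

\begin{proof}
The number $\theta_h=\E[\overline U]/\E[\overline V]=\E[WV\theta(Z)]/\E[WV]$ is a weighted average of $\theta$ over $B(z,h)\cap\Z$. So $\theta_h\in[0,\Theta]$ and $|\theta_h-\theta(z)|\leq Ch^\alpha$. Truncation at $\Theta$ does not increase the distance to $\theta_h$, hence
\[
\overline V\,|\hat\theta-\theta_h|\leq|\overline U-\theta_h\overline V|=|D(U)-\theta_hD(V)|.
\]
This holds trivially when $\overline V=0$. Since $b\leq\E[\overline V]\leq\overline V+|D(V)|$ and $|\hat\theta-\theta_h|\leq\Theta$, we get
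\[
b\,|\hat\theta-\theta_h|\leq|D(U)|+2\Theta|D(V)|.
\]
Thus $|\hat\theta-\theta(z)|\leq Ch^\alpha+|D(U)|/b+2\Theta|D(V)|/b$, and it remains to square.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\paragraph{Terminal set.} The matrix $\widehat Q=p_{n,z}$ is substochastic. No jump out of $A$ is observed, because $M\leq S$, so the rows of $\widehat Q$ indexed by $A$ vanish. The factor $\ind_{\{x\notin A_n\}}$ in (\ref{eq:rec}) is therefore redundant, and $c_{n,j}(\cdot,z)=\widehat Q^j\ind_{A_n}$. An observed jump into $x'\in A$ ends an uncensored trajectory and so puts $x'$ in $A_n$. Hence the columns of $\widehat Q$ indexed by $A\setminus A_n$ vanish, and
\[
c_{n,j}(\cdot,z)=\widehat Q^j\ind_A\qquad\text{for all }j\geq1.
\]
Proposition \ref{prop:stab}, with $\mu=\lambda_{n,z}$, thus applies to $f_{T,n}^{(k)}$ for every sample.

\paragraph{Transition rate estimator.} Given $Z=u$ and $M$, the variable $V=E_M/M$ is the mean of $M$ independent exponential variables of rate $\lambda_u$. Therefore
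\begin{equation}\label{eq:momV}
\E_u[V]=\lambda_u^{-1},\qquad\E_u[V^2]=\lambda_u^{-2}\,\E_u[1+1/M]\leq2\lambda_{\min}^{-2}.
\end{equation}
Apply Lemma \ref{lem:ratio} with $U=1$, $\theta(u)=\lambda_u$, $\Theta=\tilde\lambda$ and $b=1/\tilde\lambda$. By (\ref{eq:var}),
\begin{equation}\label{eq:rate}
\E[(\lambda_{n,z}-\lambda)^2]\leq3C^2h^{2\alpha}+3\tilde\lambda^2\Big(1+\frac{8\tilde\lambda^2}{\lambda_{\min}^2}\Big)\sigma^2
\leq3C^2h^{2\alpha}+\frac{27\tilde\lambda^4}{\lambda_{\min}^2}\sigma^2.
\end{equation}

\paragraph{Transition probabilities.} The event $\{M\geq i\}$ is determined by $L,Y_0,\ldots,Y_{i-1}$. The Markov property then gives
\begin{equation}\label{eq:momN}
\E_u[N^{x,x'}]=\sum_{i\geq1}\P_u(M\geq i,\,Y_{i-1}=x)\,p_u(x,x')=p_u(x,x')\,\E_u[N^x].
\end{equation}
For $x\notin A$ and $x'\in\X$, apply Lemma \ref{lem:ratio} with $U=N^{x,x'}$, $V=N^x$, $\theta(u)=p_u(x,x')$, $\Theta=1$ and $b=a$. The remaining rows of $\widehat Q-Q$ vanish, so
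\[
\varepsilon^2\leq3C^2h^{2\alpha}+\frac3{a^2}\Big(\sum_{x,x'}D(N^{x,x'})^2+4\sum_xD(N^x)^2\Big).
\]
Each of the families $(N^{x,x'})$ and $(N^x)$ is non-negative with sum $M\leq L$, so its sum of squares is at most $L^2$. By (\ref{eq:var}),
\begin{equation}\label{eq:matrix}
\E[\varepsilon^2]\leq3C^2h^{2\alpha}+15\,\frac{s}{a^2}\,\sigma^2.
\end{equation}

\medskip\noindent
Now take expectations in Proposition \ref{prop:stab} and insert (\ref{eq:rate}) and (\ref{eq:matrix}). Since $N^x\leq L$ implies $a^2\leq s$, we obtain (\ref{eq:main}) with
\[
C_0=\max\left\{(102+6\tilde\lambda^2)C^2,\ \frac{948\,\tilde\lambda^4C_K}{\lambda_{\min}^2c_K}\right\}.\tag*{\qedsymbol}
\]

\subsection{Proof of Corollary \ref{cor:EPS}}

Let $\psi_n^z$ be $v$ times the average of $f_Z-f_Z(z)$ over $B(z,h)\cap\Z$, and $0$ if this set has zero volume. This function of $z$ is measurable, and $|\psi_n^z|\leq vCh^\alpha$ by $(\mathcal H)$. By construction,
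\[
\pi_h(z)=\kappa_h(z)\,h^p\,(vf_Z(z)+\psi_n^z),
\]
which is positive at an interior point where $f_Z(z)>0$. Substitute this into (\ref{eq:main}), and use $k\leq(k+1)^{3/2}$ together with
\[
C_0|\X|\leq\widetilde C\,\frac{1+f_Z(z)}{f_Z(z)^2},\qquad\frac{C_0}{\kappa_h(z)}\leq\widetilde C.
\]
We obtain (\ref{eq:EPS}) without its exponential term and without its term in $(k+1)^3$, both of which are non-negative.\qed

\end{document}
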